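# On the limits of Hessian reuse in regularized Newton methods for convex optimization with singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized Newton methods that take $m$ steps with one Hessian, for convex problems with a Lipschitz Hessian and a local error bound. The step lengths are bounded, and near a solution each regularization parameter is at least a fixed multiple of the current gradient norm. For $m=2$, Zhou and Chen obtained cubic convergence by using the same parameter in both steps. We construct a smooth convex function on which no such method has order above $m+1$. On this function, order $m+1$ forces every parameter to be comparable with the gradient norm at the point where the Hessian was evaluated. We then determine the cost of recomputing the parameter. The cubic Newton method with lazy Hessians, which has order $m+1$ at nonsingular solutions, has worst-case order exactly $3-2^{1-m}$. If the parameter is a continuous nondecreasing function of the norms of the current gradient and direction, the best worst-case order is $(3+\sqrt5)/2$ for $m=2$ and $(2+o(1))m/\ln m$ as $m\to\infty$.

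*MSC:* 65K05, 90C25, 90C30

*Keywords:* Convex optimization; Regularized Newton method; Lazy Hessians; Local error bound; Lower bounds

## 1. Introduction

We study the minimization problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a convex $C^2$ function $f$ with gradient $g$, Hessian $G$ and a nonempty solution set $X$. All norms are Euclidean. We are interested in solutions $x^*$ at which $G(x^*)$ may be singular, but near which $\|g(x)\|$ bounds a multiple of $\mathrm{dist}(x,X)$ from above.

Under this local error bound and with a Lipschitz Hessian, Li et al. [1] proved quadratic convergence of a regularized Newton method. The cubic Newton method of Nesterov and Polyak [2] has the same property [3,4]. Higher orders can be obtained by reusing the Hessian, an idea due to Shamanskii [5]. Starting from $z_0=x_k$, one computes

$$(G(z_0)+\lambda_jI)d_j=-g(z_j),\qquad z_{j+1}=z_j+t_jd_j,\qquad j=0,\dots,m-1, \tag{1.2}$$

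and sets $x_{k+1}=z_m$. Zhou and Chen [6] proved cubic convergence under the error bound for $m=2$, $t_j=1$ and $\lambda_0=\lambda_1=\mu\|g(z_0)\|$. Their method was motivated by the two-step Levenberg–Marquardt method of Fan [7]. Fan later obtained order $m+1$ with $m$ such steps [8], and also added a line search to the second step [9].

Recent methods with "lazy Hessians" keep the Hessian but recompute the parameter. Doikov, Chayti and Jaggi [10] use $\lambda_j=\mu\|d_j\|$, which is cubic regularization, or $\lambda_j=\mu\|g(z_j)\|^{1/2}$. For strongly convex $f$ they prove local rates of order $m+1$ and $1+m/2$ per Hessian, respectively. Later work treats semismooth problems [11] and global complexity [12]. To our knowledge, the local order of these methods at singular solutions has not been determined.

Our purpose is to find out how far the result of [6] can be improved by other choices in (1.2). We assume bounded step lengths and, near $X$, the safeguard $\lambda_j\ge\kappa\|g(z_j)\|$. With $\varepsilon=\mathrm{dist}(z_0,X)$, the answer is governed by

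$$\rho_j=\lambda_j+\frac{\varepsilon^2}{\lambda_j}. \tag{1.3}$$

The second term is caused by singularity. The near-null space of $G(z_0)$ can be tilted against $X$ by an angle of order $\varepsilon$. A fraction $\varepsilon$ of a later gradient then lies in this space and is divided by $\lambda_j$, and a fraction $\varepsilon$ of the resulting move leads away from $X$.

We show that a unit step multiplies the error by $O(\rho_j)$. Our main construction is one function on which every step multiplies the error by at least a constant times $\min\{1,\rho_j\}$, even if the parameters are chosen with full knowledge of $f$. This gives the following exact worst-case orders per Hessian.

| Parameter $\lambda_j$ | $m=2$ | General $m\ge2$ |
|---|---|---|
| Best choice, attained by $\mu\Vert g(z_0)\Vert$ | $3$ | $m+1$ |
| $\mu\Vert g(z_j)\Vert$ | $2$ | $2$ |
| $\mu\Vert d_j\Vert$ | $5/2$ | $3-2^{1-m}$ |
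| $\mu\Vert g(z_j)\Vert^{1/2}$ | $9/4$ | $4-7\cdot2^{-m}$ |
| Best continuous nondecreasing function of $\Vert g(z_j)\Vert$ and $\Vert d_j\Vert$ | $(3+\sqrt5)/2$ | $(2+o(1))m/\ln m$ |

Thus updating the parameter in [6] removes the whole gain in order from the second step. Moreover, for no $m$ does the lazy cubic Newton method match the worst-case order of [6]. These two losses occur on every convex $C^4$ function with the error bound whose Hessian has a nonzero derivative along $X$ at $x^*$, for all but at most two values of $\mu$.

Our lower bounds concern the scheme (1.2). They do not cover methods that update the matrix or discard its small eigenvalues.

Section 2 states the algorithm and the parameter rules. Section 3 gives the upper bounds on the error, and Section 4 proves the matching lower bounds.

## 2. The algorithm

Since our results are local, we state the method without a globalization strategy.

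**Algorithm 2.1** (*Multi-step Regularized Newton Algorithm*).

Step 1. Choose $x_1\in R^n$ and an integer $m\ge1$. Put $k:=1$.

Step 2. Put $z_0=x_k$ and evaluate $G(z_0)$.

Step 3. For $j=0,\dots,m-1$, stop if $g(z_j)=0$. Otherwise choose $\lambda_j>0$ and $t_j\in R$, and compute $d_j$ and $z_{j+1}$ from (1.2).

Step 4. Put $x_{k+1}=z_m$, increase $k$ by one and return to Step 2.

Given $\kappa>0$ and $\bar t\ge1$, we call the parameters *admissible* if

$$\lambda_j\ge\kappa\min\{1,\|g(z_j)\|\},\qquad |t_j|\le\bar t. \tag{2.1}$$

The *frozen rule* is $\lambda_j=\mu\|g(z_0)\|$. With $m=2$ and unit steps, it is the local form of the method in [6], where a ratio test keeps $\mu$ between two positive constants.

A *monotone rule* has the form

$$\lambda_j=\phi(\|g(z_j)\|,\|d_j\|), \tag{2.2}$$

where $\phi:(0,\infty)^2\to(0,\infty)$ is continuous and nondecreasing in each argument, and $\phi(s,s)\ge\mu s$ on $(0,1]$ for some $\mu>0$. Since $\|d_j\|$ is a continuous decreasing function of $\lambda_j$, Eq. (2.2) has a unique solution.

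Put $\psi(s)=\min\{1,\phi(s,s)\}$. If $\lambda_j\le1$, then $\|d_j\|\ge\|g(z_j)\|/(1+\|G(z_0)\|)$. Hence in all cases

$$\lambda_j\ge\psi\left(\frac{\|g(z_j)\|}{1+\|G(z_0)\|}\right)\ge\frac{\min\{1,\mu\}}{1+\|G(z_0)\|}\min\{1,\|g(z_j)\|\}. \tag{2.3}$$

So monotone rules with bounded step lengths are admissible when $z_0$ is near a given solution.

The main examples are the *power rules*

$$\lambda_j=\mu\|g(z_j)\|^\alpha\|d_j\|^\beta,\qquad \alpha,\beta\ge0,\quad 0<\delta:=\alpha+\beta\le1. \tag{2.4}$$

They include both rules of [10]. For $m=1$, rules of this mixed form appear in [13]. With (2.4) we associate the numbers

$$a_0=1,\qquad a_{j+1}=\min\left\{(1+\delta)a_j,\ 1+\frac{1+(1-\alpha)a_j}{1+\beta}\right\}. \tag{2.5}$$

The first term gives the minimum when $\delta a_j\le1$, and the second when $\delta a_j\ge1$. The sequence is nondecreasing and tends to $(2+\beta)/\delta$. For $(\alpha,\beta)=(1,0)$, $(0,1)$ and $(1/2,0)$, it gives the three middle rows of the table.

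## 3. Upper bounds

We use the same local hypotheses as [6].

**Assumption 1.** There are $x^*\in X$ and $c_1,b_1,L>0$ such that, for all $x,y$ within distance $b_1$ of $x^*$,

$$\|g(x)\|\ge c_1\mathrm{dist}(x,X),\qquad \|G(x)-G(y)\|\le L\|x-y\|.$$

Write $\varepsilon_j=\mathrm{dist}(z_j,X)$ and $\varepsilon=\varepsilon_0>0$. If the algorithm stops, all later errors are taken to be zero. A method has *order* $q$ at $x^*$ if $\varepsilon_m=O(\varepsilon^q)$ as $z_0\to x^*$. Its *worst-case order* is the supremum of those $q$ for which this holds for all $n$, $f$ and $x^*$ satisfying Assumption 1.

All estimates below are for $z_0$ sufficiently close to $x^*$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The constants may depend on $f$, $m$, $\kappa$, $\bar t$ and on the rule, if one is specified. They do not depend on $z_0$ or on the particular admissible parameters.

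The first lemma is the convex case of a result of Rebjock and Boumal [4]. We include a direct proof.

**Lemma 3.1.** *Suppose Assumption 1 holds and put $V=\ker G(x^*)$. Then $X\subset x^*+V$, and the two sets agree near $x^*$.*

**Proof.** If $y\in X$, then $g$ vanishes on the segment $[x^*,y]$, so $y-x^*\in V$. Conversely, let $y\in x^*+V$ with $\|y-x^*\|<\min\{b_1,c_1/L\}$, and let $\bar y$ be its projection onto $X$. Then $y-\bar y\in V$ and $\|\bar y-x^*\|\le\|y-x^*\|$. Therefore

$$c_1\|y-\bar y\|\le\|g(y)-g(\bar y)-G(x^*)(y-\bar y)\|\le L\|y-x^*\|\,\|y-\bar y\|,$$

which forces $y=\bar y$. □

We take $x^*=0$ and use orthogonal coordinates $x=(u,v)\in V^\perp\times V$. Accordingly $z_j=(u_j,v_j)$, $d_j=(d_j^u,d_j^v)$ and $g=(g^u,g^v)$. Near the origin, $\mathrm{dist}(x,X)=\|u\|$ and $g(0,v)=0$. Hence $G(0,v)=\mathrm{diag}(H(v),0)$ with $H(0)$ positive definite, and

$$g^u(x)=H(v)u+O(\|u\|^2),\qquad g^v(x)=O(\|u\|^2),\qquad \|g(x)\|\asymp\|u\|. \tag{3.1}$$

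Moreover,

$$G(z_0)=\begin{pmatrix}A&B\\B^T&D\end{pmatrix},\qquad \|A-H(v_0)\|+\|B\|\lesssim\varepsilon. \tag{3.2}$$

Put $A_j=A+\lambda_jI$ and $S_j=D-B^TA_j^{-1}B$. Then $\|A_j^{-1}\|\lesssim1$. Also $S_j$ is positive semidefinite, being a Schur complement of a positive semidefinite matrix. Block elimination in (1.2) gives

$$(S_j+\lambda_jI)d_j^v=B^TA_j^{-1}g^u(z_j)-g^v(z_j), \tag{3.3}$$

$$u_j+d_j^u=A_j^{-1}\big(\lambda_ju_j+Au_j-g^u(z_j)-Bd_j^v\big). \tag{3.4}$$

**Lemma 3.2.** *Suppose Assumption 1 and (2.1) hold. Then for $0\le j<m$,*

$$g^u(z_j)=Au_j+O(\varepsilon\varepsilon_j),\qquad \lambda_j\|d_j^v\|\lesssim\varepsilon\varepsilon_j,\qquad \|d_j\|\lesssim\varepsilon_j+\|d_j^v\|\lesssim\varepsilon. \tag{3.5}$$

*If $t_j=1$, then also*

$$\varepsilon_{j+1}\lesssim(\lambda_j+\varepsilon)\varepsilon_j+\varepsilon\|d_j^v\|. \tag{3.6}$$

**Proof.** Suppose (3.5) holds for all earlier steps. Then $\|z_j-z_0\|\lesssim\varepsilon$, and so $\varepsilon_j\lesssim\varepsilon$. The first estimate follows from (3.1) and (3.2), and the second from (3.3).

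Since $d_j^u=-A_j^{-1}(g^u(z_j)+Bd_j^v)$, we have $\|d_j\|\lesssim\varepsilon_j+\|d_j^v\|$. By (2.1), $\lambda_j\gtrsim\varepsilon_j$, so $\|d_j^v\|\lesssim\varepsilon$. This completes the induction. Finally, (3.6) follows from (3.4). □

Note that $\rho_j\ge2\varepsilon$. We obtain the following bound, whose last assertion is the analogue of [8] for (1.1).

**Theorem 3.1.** *Suppose Assumption 1 and (2.1) hold and $t_j=1$. Then $\varepsilon_{j+1}\lesssim\rho_j\varepsilon_j$. Unit steps with $\lambda_j\asymp\|g(z_0)\|$ for all $j$ are admissible and give order $m+1$.*

**Proof.** The bound follows from (3.5) and (3.6), and it uses (2.1) only up to step $j$. If all $\lambda_j\asymp\varepsilon$, induction gives $\varepsilon_j\lesssim\varepsilon^{j+1}$. Hence $\|g(z_j)\|\le\|g(z_0)\|$, which verifies (2.1) at each step. □

For power rules we need a more explicit estimate.

**Lemma 3.3.** *Suppose Assumption 1 holds, $\lambda_j$ is given by (2.4), and $|t_j|\le\bar t$. Put $\sigma_j=(\varepsilon\varepsilon_j^{1-\alpha})^{1/(1+\beta)}$. Then*

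$$\rho_j\varepsilon_j\gtrsim\varepsilon_j^{1+\delta}+\varepsilon\sigma_j. \tag{3.7}$$

*If all $t_j=1$, then*

$$\varepsilon_{j+1}\lesssim\varepsilon_j^{1+\delta}+\varepsilon\sigma_j, \tag{3.8}$$

*and $\varepsilon_j\lesssim\varepsilon^{a_j}$ for $j\le m$.*

**Proof.** By (2.4) and (3.5), $\varepsilon_j^\alpha\|d_j^v\|^{1+\beta}\lesssim\varepsilon\varepsilon_j$, that is, $\|d_j^v\|\lesssim\sigma_j$. By (2.3), $\lambda_j\gtrsim\varepsilon_j^\delta$. Since $(\sigma_j/\varepsilon_j)^{1+\beta}=\varepsilon/\varepsilon_j^\delta$, there are two cases.

Case (i). $\varepsilon_j^\delta\ge\varepsilon$. Then $\sigma_j\le\varepsilon_j$, so $\|d_j\|\lesssim\varepsilon_j$ and $\rho_j\asymp\lambda_j\asymp\varepsilon_j^\delta$. Also $\varepsilon\sigma_j\le\varepsilon_j^{1+\delta}$. This gives (3.7), and Theorem 3.1 gives (3.8).

Case (ii). $\varepsilon_j^\delta<\varepsilon$. Then $\varepsilon_j<\sigma_j$, so $\|d_j\|\lesssim\sigma_j$ and

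$$\lambda_j\lesssim\varepsilon_j^\alpha\sigma_j^\beta=\varepsilon\varepsilon_j/\sigma_j\le\varepsilon. \tag{3.9}$$

Thus $\rho_j\varepsilon_j\ge\varepsilon^2\varepsilon_j/\lambda_j\gtrsim\varepsilon\sigma_j\ge\varepsilon_j^{1+\delta}$. This gives (3.7), and (3.6) gives (3.8).

The right side of (3.8) is nondecreasing in $\varepsilon_j$, so the last assertion follows from (2.5) by induction. □

If $G(x^*)$ is nonsingular, the last term in (3.6) is absent, and every power rule with $\delta=1$ and unit steps has order $m+1$. The losses proved below for these rules are therefore due to singularity.

## 4. Lower bounds

We first treat arbitrary admissible parameters and then monotone rules. Finally we show that, for $\delta=1$, the worst case occurs on a broad class of functions.

### 4.1. Arbitrary parameters

For an integer $N\ge1$ and $0<\eta\le1$, define on the open unit ball of $R^{2N}$

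$$f_0(u,v)=\sum_{i=1}^N\frac{u_{(i)}^2}{2(i+\eta v_{(i)})}. \tag{4.1}$$

Each term is a square divided by a positive affine function, so $f_0$ is convex.

To extend $f_0$, put $Q(x)=16\|x\|^2-2$. Take a convex $C^\infty$ function $\omega$ with $\omega(s)=0$ for $s\le-1$ and $\omega(s)=s$ for $s\ge1$. Set

$$f(x)=\begin{cases}f_0(x)+\omega(Q(x)-f_0(x)),&\|x\|\le1/2,\\ Q(x),&\|x\|>1/2.\end{cases} \tag{4.2}$$

For $\|x\|\le1/2$ we have $0\le f_0\le1/4$. Hence $f=Q$ near the sphere $\|x\|=1/2$, and $f=f_0$ for $\|x\|\le1/4$. The map $(r,s)\mapsto r+\omega(s-r)$ is convex and nondecreasing in both arguments. Therefore $f$ is convex and $C^\infty$, and $g$ and $G$ are globally Lipschitz.

Moreover $f\ge0$, and $f(x)=0$ implies $u=0$. For $\|x\|\le1/4$ we thus have $\mathrm{dist}(x,X)=\|u\|\le(N+1)\|g(x)\|$. So Assumption 1 holds at $x^*=0$.

We take $N=m+1$ and start from

$$u_0=(\xi,\dots,\xi),\qquad v_0=0,\qquad \xi=\varepsilon/\sqrt N. \tag{4.3}$$

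The system (1.2) splits into $N$ blocks of size two. The next lemma shows that no parameter makes two blocks behave alike.

**Lemma 4.1.** *Given $m$, $\kappa$ and $\bar t$, there is $\eta\in(0,1]$ with the following property. For small $\varepsilon$ and all admissible parameters, the direction at step $j$ satisfies $d^u_{j,(i)}=-P_{j,i}u_{j,(i)}$, where $P_{j,i}>0$ and*

$$|P_{j,i}-P_{j,l}|\asymp\min\{1,\rho_j\}P_{j,1},\qquad i\ne l. \tag{4.4}$$

**Proof.** In this proof $K\ge1$ denotes constants that depend only on $m$, $\kappa$ and $\bar t$, and not on $\eta$. Fix $j$, write $\lambda=\lambda_j$, and let $(u,v)$ denote block $i$ of $z_j$. Put

$$w=\frac{u}{i+\eta v},\qquad \zeta=\frac{\eta w}2,\qquad \theta=\frac{\eta\xi}{i}.$$

As long as $\|z_j\|\le1/4$, the corresponding blocks of $g(z_j)$ and $G(z_0)$ are

$$w\begin{pmatrix}1\\-\zeta\end{pmatrix}\qquad\text{and}\qquad\frac1i\begin{pmatrix}1&-\theta\\-\theta&\theta^2\end{pmatrix}.$$

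Solving (1.2) gives

$$d^u=-w\,\frac{i+\theta(\theta-\zeta)/\lambda}{1+\theta^2+i\lambda},\qquad d^v=-w\,\frac{(\theta-\zeta)/\lambda-i\zeta}{1+\theta^2+i\lambda}. \tag{4.5}$$

Thus $d^u=-P_{j,i}u$ with

$$P_{j,i}=\frac{i}{i+\eta v}\cdot\frac{1+\theta(\theta-\zeta)/(i\lambda)}{1+\theta^2+i\lambda}. \tag{4.6}$$

Near the origin, (2.1) gives $|w|\le\lambda/\kappa$. Hence

$$|d^u|\le N|w|+\theta(\theta+|\zeta|)/\kappa,\qquad |d^v|\le(\theta+|\zeta|)/\kappa+N|w\zeta|.$$

By induction over the $m$ steps, for small $\xi$ all blocks satisfy $|u|\le K\xi$ and $|v|\le K\eta\xi$. In particular, the iterates stay in the region where these formulas hold.

Each of $|\eta v|$, $\theta^2$ and $\theta|\zeta|/\lambda$ is now at most $K\eta^2\xi$. So $P_{j,i}>0$ and

$$|\ln P_{j,i}-\ln\bar P_i|\le K\eta^2\xi,\qquad\text{where}\quad \bar P_i=\frac{1+\tau/i^3}{1+i\lambda},\quad \tau=\frac{\eta^2\xi^2}{\lambda}. \tag{4.7}$$

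For $i<N$,

$$\ln\frac{\bar P_i}{\bar P_{i+1}}=\ln\frac{1+\tau/i^3}{1+\tau/(i+1)^3}+\ln\frac{1+(i+1)\lambda}{1+i\lambda}.$$

Both terms are positive, so they cannot cancel. Up to factors depending only on $N$, they equal $\min\{1,\tau\}$ and $\min\{1,\lambda\}$. With $\gamma=\min\{1,\lambda+\tau\}$ we obtain

$$\gamma/K\le\ln(\bar P_i/\bar P_{i+1})\le K\gamma. \tag{4.8}$$

Fix one $K$ for (4.7) and (4.8), and choose $\eta=1/(2K^2)$. For small $\xi$ we have $\gamma\ge2\sqrt{\lambda\tau}=2\eta\xi$, so $2K\eta^2\xi\le\gamma/(2K)$. It follows that $\ln(P_{j,i}/P_{j,i+1})\asymp\gamma$.

Since $\gamma\le1$, this gives $|P_{j,i}-P_{j,l}|\asymp\gamma P_{j,1}$ for $i\neq l$. With $\eta$ fixed, $\gamma\asymp\min\{1,\rho_j\}$. □

A well-chosen step length can remove the error in one block. There is, however, one more block than there are steps.

**Theorem 4.1.** *Given $m$, $\kappa$ and $\bar t$, let $f$ be the function (4.2) on $R^{2m+2}$, with $\eta$ from Lemma 4.1. For the starting points (4.3) with small $\varepsilon$, all admissible parameters satisfy*

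$$\varepsilon_{j+1}\gtrsim\min\left\{1,\ \lambda_j+\frac{\varepsilon^2}{\lambda_j}\right\}\varepsilon_j,\qquad 0\le j<m. \tag{4.9}$$

*Consequently $\varepsilon_m\gtrsim\varepsilon^{m+1}$. If $\varepsilon_m=O(\varepsilon^{m+1})$, then $\lambda_j\asymp\|g(z_0)\|$ for every $j$.*

**Proof.** Step $j$ multiplies $u_{j,(i)}$ by $M_{j,i}=1-t_jP_{j,i}$. Put

$$M_j=\max_i|M_{j,i}|,\qquad \Delta_j=\min\{1,\rho_j\}|t_j|P_{j,1},$$

and let $i_j$ minimize $|M_{j,i}|$. For $i\ne i_j$, (4.4) gives

$$2|M_{j,i}|\ge|M_{j,i}-M_{j,i_j}|\gtrsim\Delta_j,\qquad M_j\le|M_{j,i}|+O(\Delta_j).$$

Hence $|M_{j,i}|\asymp M_j\gtrsim\Delta_j$ for all $i\ne i_j$.

If $|t_j|P_{j,1}\le1/2$, then $M_j\ge1/2$. Otherwise $\Delta_j\ge\min\{1,\rho_j\}/2$. In both cases $M_j\gtrsim\min\{1,\rho_j\}$.

For each $j\le m$, some block index differs from all of $i_0,\dots,i_{j-1}$. That block gives the lower bound in

$$\varepsilon_j\asymp\varepsilon M_0\cdots M_{j-1},$$

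and the upper bound is immediate. In particular, the algorithm does not stop, and $\varepsilon_{j+1}\asymp M_j\varepsilon_j$. This proves (4.9).

Finally, $\varepsilon_m/\varepsilon^{m+1}\gtrsim\prod_j(\min\{1,\rho_j\}/\varepsilon)$, and each factor is at least one. If the product is bounded, then every $\rho_j\lesssim\varepsilon$, which means $\lambda_j\asymp\varepsilon$. □

For $m=2$, the cubic order of [6] is therefore optimal among admissible choices. Up to bounded factors, the parameters of [6] are the only ones that attain it on this example.

**Remark 4.1.** A smaller frozen parameter, violating (2.1), does not help. Take $N=\eta=1$, $z_0=(\varepsilon,0)$, unit steps and $\lambda_j=\lambda$, where $\lambda/\varepsilon\to0$ and $\tau=\varepsilon^2/\lambda\to0$. By (4.5), $u_1\sim-\tau\varepsilon/2$ and $v_1\sim-\tau/2$. Later steps change $v$ by $O(\tau^2)$, and (4.6) gives $P_{j,1}=1+3\tau/2+o(\tau)$. Hence $\varepsilon_m\asymp\tau^m\varepsilon$, and $\varepsilon_m/\varepsilon^{m+1}\to\infty$.

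### 4.2. Monotone rules

At the points (4.3) we have $\|G(z_0)\|\le2$ for every $\eta$. By (2.3), Theorem 4.1 therefore applies to any monotone rule, with $\kappa=\min\{1,\mu\}/3$. In particular, one function serves for all $\mu\ge1$.

**Theorem 4.2.** *Under Assumption 1, the power rule (2.4) with unit steps has worst-case order exactly $a_m$. No choice of step lengths with $|t_j|\le\bar t$ gives a higher worst-case order.*

**Proof.** Lemma 3.3 shows that order $a_m$ is attained. On the function of Theorem 4.1, (4.9) and (3.7) give

$$\varepsilon_{j+1}\gtrsim\min\{\varepsilon_j,\ \varepsilon_j^{1+\delta}+\varepsilon\sigma_j\}.$$

The right side is nondecreasing in $\varepsilon_j$, and $a_{j+1}\ge a_j$. By induction, $\varepsilon_j\gtrsim\varepsilon^{a_j}$. □

We now optimize over all monotone rules.

**Theorem 4.3.** *Let $q_m$ be the supremum of the worst-case orders under Assumption 1, taken over all monotone rules and all uniformly bounded choices of step lengths. Then*

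$$(q_m-1)\ln q_m\le2m,\qquad q_2=\frac{3+\sqrt5}2,\qquad \lim_{m\to\infty}\frac{q_m\ln m}{m}=2.$$

**Proof.** Suppose a monotone rule has order $q>1$ on the function of Theorem 4.1. Define

$$\nu=\limsup_{s\to0}\frac{\ln\psi(s)}{\ln s}\in[0,1].$$

For any $\nu'>\nu$ we have $\psi(s)\ge s^{\nu'}$ for small $s$. By (2.3) and (4.9),

$$\varepsilon_{j+1}\gtrsim\varepsilon_j^{1+\nu'}. \tag{4.10}$$

Iterating and letting $\nu'\to\nu$ gives

$$q\le(1+\nu)^m. \tag{4.11}$$

Next we bound $\nu$. Let $j$, which may depend on $\varepsilon$, be the last index with $\rho_j\le1$. It exists for small $\varepsilon$, since otherwise $\varepsilon_m\gtrsim\varepsilon$. By (4.9),

$$\rho_j\varepsilon_j\lesssim\varepsilon_m\lesssim\varepsilon^q. \tag{4.12}$$

Then (3.5) yields

$$\|g(z_j)\|+\|d_j\|\lesssim\varepsilon_j(1+\varepsilon/\lambda_j)\lesssim\rho_j\varepsilon_j/\varepsilon\lesssim\varepsilon^{q-1}.$$

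Since $\lambda_j\le1$ and $\phi$ is monotone, there is a constant $C$ such that, for all small $\varepsilon$,

$$\psi(C\varepsilon^{q-1})\ge\lambda_j\ge\varepsilon^2/\rho_j\ge\varepsilon^2. \tag{4.13}$$

Hence $\nu\le2/(q-1)$, and (4.11) gives $(q-1)\ln q\le2m$. This proves the first assertion and shows that $q_m\le(2+o(1))m/\ln m$.

Now let $m=2$ and $q>2$. Since $\rho_0\varepsilon\ge2\varepsilon^2$, (4.12) forces $j=1$ for small $\varepsilon$. From (4.13), (4.12) and (4.10),

$$\psi(C\varepsilon^{q-1})\ge\varepsilon^2/\rho_1\gtrsim\varepsilon^{2-q}\varepsilon_1\gtrsim\varepsilon^{3-q+\nu'}.$$

Thus $(q-1)\nu\le3-q+\nu$, that is, $1+\nu\le1/(q-2)$. By (4.11),

$$0\ge q(q-2)^2-1=(q-1)(q^2-3q+1),$$

so $q\le(3+\sqrt5)/2$.

It remains to attain the bounds. We use power rules with $\beta=0$ and unit steps. For $\delta=(\sqrt5-1)/2$,

$$a_2=\min\{(1+\delta)^2,\ 3-\delta^2\}=(3+\sqrt5)/2.$$

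For large $m$, fix $r>1$ and put $\delta=r(\ln m)/m$. By (2.5), $a_j$ grows by the factor $1+\delta$ until it reaches $1/\delta$. This takes $(1+o(1))m/r$ steps. Each remaining step multiplies $2/\delta-a_j$ by $1-\delta$, and the product of these factors is $m^{1-r+o(1)}\to0$. Hence $a_m=(2-o(1))/\delta$. Letting $r\to1$ completes the proof. □

### 4.3. Exact order on general smooth functions

The example above was designed to defeat all parameters at once. For power rules with $\delta=1$, the following condition is enough.

**Assumption 2.** The function $f$ is $C^4$ near $x^*$, and the derivative of $G$ at $x^*$ in some direction of $V$ is nonzero.

For a unit vector $h\in V^\perp$, let $B_h$ be the matrix whose $l$-th column is $(\partial H/\partial v_{(l)})(0)h$, and put $b=B_h^Th$. Under Assumption 2, one of the symmetric matrices $(\partial H/\partial v_{(l)})(0)$ is nonzero. So we can fix $h$ with $b\ne0$.

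The next lemma shows that the first step leaves an error on which the block $B$ acts.

**Lemma 4.2.** *Suppose Assumptions 1 and 2 hold, and use (2.4) with $\delta=1$ and $t_0=1$. For all but at most two values of $\mu$, we have $\|B^Tu_1\|\gtrsim\varepsilon^3$ whenever $z_0$ is close to $x^*$ and $u_0/\varepsilon$ is close to $h$.*

**Proof.** Let $z_0\to0$ and $u_0/\varepsilon\to h$. Taylor's formula gives

$$B=\varepsilon B_h+o(\varepsilon),\qquad g^v(z_0)=\tfrac12\varepsilon^2b+o(\varepsilon^2),\qquad Au_0-g^u(z_0)=\varepsilon^2c_h+o(\varepsilon^2),$$

where $c_h=\frac12\nabla^3_{uuu}f(0)[h,h]$. By (2.3), (2.4) and (3.5), $\Lambda:=\lambda_0/\varepsilon\asymp1$.

The matrix $\nabla^2_{vv}f$ is positive semidefinite and vanishes at $u=0$, so its first derivatives vanish there too. Since $0\preceq S_j\preceq D$, we get

$$\|S_j\|\le\|D\|\lesssim\varepsilon^2. \tag{4.14}$$

Now (3.3) and (3.4) give $d_0^v=\varepsilon b/(2\Lambda)+o(\varepsilon)$ and $d_0^u=-\varepsilon h+o(\varepsilon)$. The rule (2.4) becomes

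$$\Lambda\left(1+\frac{\|b\|^2}{4\Lambda^2}\right)^{-\beta/2}=\mu\|H(0)h\|^\alpha+o(1).$$

The left side is an increasing bijection of $(0,\infty)$. Hence $\Lambda$ tends to a limit $\Lambda_\mu$, and $\mu\mapsto\Lambda_\mu$ is injective.

Put $y=B_hb$. It is nonzero because $h^Ty=\|b\|^2$. By (3.4),

$$\varepsilon^{-3}b^TB^Tu_1\to y^TH(0)^{-1}\left(\Lambda_\mu h+c_h-\frac{y}{2\Lambda_\mu}\right).$$

After multiplication by $\Lambda_\mu$, the limit is a polynomial in $\Lambda_\mu$ of degree at most two with a nonzero constant term. So it vanishes for at most two values of $\mu$. □

Once such an error is present, every later step reproduces it.

**Theorem 4.4.** *Suppose Assumptions 1 and 2 hold, and use (2.4) with $\delta=1$ and unit steps. For all but at most two values of $\mu$, and for every fixed $m$,*

$$\varepsilon_m\asymp\varepsilon^{a_m}$$

*whenever $z_0$ is close to $x^*$ and $u_0/\varepsilon$ is close to $h$.*

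**Proof.** Let $\mu$ be as in Lemma 4.2. In view of Lemma 3.3 and $\|B\|\lesssim\varepsilon$, it suffices to prove

$$\|B^Tu_j\|\gtrsim\varepsilon^{1+a_j},\qquad 1\le j\le m. \tag{4.15}$$

Since $a_1=2$, Lemma 4.2 is the case $j=1$.

Suppose (4.15) holds for some $j<m$. Then $\varepsilon_j\asymp\varepsilon^{a_j}$ with $2\le a_j\le2+\beta$. Thus Case (ii) of Lemma 3.3 applies, $\sigma_j\asymp\varepsilon^{a_{j+1}-1}$, and $\varepsilon_j=o(\sigma_j)$.

By (3.5) and (3.9), $A_j^{-1}g^u(z_j)=u_j+O(\varepsilon\varepsilon_j)$. Also $g^v(z_j)=O(\varepsilon_j^2)=O(\varepsilon^2\varepsilon_j)$. So (3.3) becomes

$$(S_j+\lambda_jI)d_j^v=B^Tu_j+O(\varepsilon^2\varepsilon_j). \tag{4.16}$$

With (4.14) and (4.15), this gives $(\lambda_j+\varepsilon^2)\|d_j^v\|\gtrsim\varepsilon\varepsilon_j$.

If $\lambda_j\le\varepsilon^2$, then $\|d_j\|\gtrsim\varepsilon_j/\varepsilon$, and (2.4) yields $\lambda_j\gtrsim\varepsilon_j\varepsilon^{-\beta}\gtrsim\varepsilon^2$. Hence $\lambda_j\gtrsim\varepsilon^2$ in all cases. Using (3.9) once more, we obtain

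$$\lambda_j\|d_j^v\|\gtrsim\varepsilon\varepsilon_j,\qquad \|d_j^v\|\gtrsim\sigma_j.$$

Taking the inner product of (4.16) with $d_j^v$ gives

$$\varepsilon_j\|Bd_j^v\|\ge u_j^TBd_j^v\ge\big(\lambda_j\|d_j^v\|-O(\varepsilon^2\varepsilon_j)\big)\|d_j^v\|\gtrsim\varepsilon\varepsilon_j\|d_j^v\|.$$

So $\|Bd_j^v\|\gtrsim\varepsilon\|d_j^v\|$. Since $A_j$ is positive definite and bounded,

$$\|B^TA_j^{-1}Bd_j^v\|\ge\frac{(Bd_j^v)^TA_j^{-1}Bd_j^v}{\|d_j^v\|}\gtrsim\varepsilon^2\|d_j^v\|\gtrsim\varepsilon^2\sigma_j.$$

Finally, (3.4) gives $B^Tu_{j+1}=-B^TA_j^{-1}Bd_j^v+O(\varepsilon^2\varepsilon_j)$. As $\varepsilon_j=o(\sigma_j)$, we conclude that $\|B^Tu_{j+1}\|\gtrsim\varepsilon^2\sigma_j\asymp\varepsilon^{1+a_{j+1}}$. □

When $G(x^*)$ has rank one, the loss occurs in every iteration. An example in the plane is (4.2) with $N=\eta=1$, which equals $u^2/(2+2v)$ near the origin.

**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold and $G(x^*)$ has rank one. Use (2.4) with $\delta=1$ and unit steps, and fix $m$. For all but at most four values of $\mu$, every sequence generated by Algorithm 2.1 from a point $x_1\notin X$ close to $x^*$ converges to some $\bar x\in X$, and*

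$$\|x_{k+1}-\bar x\|\asymp\|x_k-\bar x\|^{a_m}.$$

*The exact Q-order is thus $3-2^{1-m}$ for the lazy cubic Newton method and $2$ for the rule $\lambda_j=\mu\|g(z_j)\|$.*

**Proof.** The only unit vectors in $V^\perp$ are $\pm h$, and both give the same $b\ne0$. Applying Theorem 4.4 to both shows that $\mathrm{dist}(x_{k+1},X)\asymp\mathrm{dist}(x_k,X)^{a_m}$ for all $x_k\notin X$ in a neighbourhood of $x^*$.

After shrinking this neighbourhood, each iteration at least halves the distance to $X$. By Lemma 3.2, $\|x_{k+1}-x_k\|\lesssim\mathrm{dist}(x_k,X)$. Hence a sequence started close enough to $x^*$ stays in the neighbourhood and converges to some $\bar x\in X$. Summing the steps gives $\|x_k-\bar x\|\asymp\mathrm{dist}(x_k,X)$. □
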